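\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\Nc}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{abstract}
Approximate opacity asks that every secret behavior of a system be matched, up to a given measurement precision, by a non-secret one. Existing finite abstractions for verifying it assume incremental stability. For discrete-time control systems with compact state and input sets, we replace this assumption by the weaker shadowing property. A grid model then bounds the initial-state, current-state and infinite-step opacity levels from both sides, and the bounds converge for all but countably many values of the threshold that defines the secret. Shadowing is also necessary if the verdicts of the grid model must remain valid when a finite mode of operation is added. For $C^1$ dynamics, we prove that shadowing holds with linear error if the maximum principle has no bounded extremal. The converse holds under convexity, injectivity and strict invariance assumptions. The criterion covers every linear system that has no uncontrollable eigenvalue on the unit circle and whose constraint sets are convex neighborhoods of the origin. For a fixed such system with rational data, box constraints and a fixed polyhedral secret, we verify opacity up to a tolerance $\varepsilon$ in time polynomial in $1/\varepsilon$, where the previous bound was exponential. With piecewise affine outputs in place of linear ones, the same task is PSPACE-hard.
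\end{abstract}

\title{On Approximate Opacity beyond Incremental Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Motivations}
An intruder who watches the outputs of a control system may learn whether it has visited a secret region. Yin and Zamani \cite{YZ19} call a system $\delta$-approximately opaque if every run through the secret has a non-secret counterpart whose outputs stay within distance $\delta$. Their main result reduces this property to the same property of a finite grid model, at the price of an arbitrarily small loss in $\delta$. It assumes that the system is incrementally input-to-state stable ($\delta$-ISS) and that its state set is positively invariant.

This result has two limitations. First, a $\delta$-ISS system forgets its initial state. Integrators, open-loop unstable plants and systems with several equilibria under one input are therefore excluded. Extending the construction to further classes is listed in \cite{YZ19} as future work. Second, the grid model is analyzed by a subset construction. For a grid of spacing $\eta$ in dimension $n$, the resulting time bound is $2^{O(\eta^{-n})}$, even if the plant is linear.

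\subsection{Our Contributions}
We work with compact state and input sets, and do not assume stability or invariance. The secret is a sublevel set $\{s\le\theta\}$ of a Lipschitz function. The \emph{opacity level} is the infimum of those $\delta$ for which the system is $\delta$-approximately opaque. We treat initial-state, current-state and infinite-step opacity together.

First, we show that the assumption needed for grid models is \emph{shadowing}: every sequence that nearly obeys the dynamics stays close to a true run, which may use other inputs. Under shadowing, the grid model gives upper and lower bounds on the opacity level, and these converge for all but countably many $\theta$ (Theorem~\ref{thm:main}). The bounds remain valid when a finite mode of operation is added to the plant. Without shadowing, arbitrarily fine grid models give wrong verdicts in that setting (Theorem~\ref{thm:nec}). Every $\delta$-ISS system has shadowing, and for such systems we recover the initial-state opacity guarantee of \cite{YZ19}.

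Second, we give a criterion for $C^1$ systems. If the maximum principle has no bounded extremal, then shadowing holds with linear error (Theorem~\ref{thm:reg}). Whenever the criterion holds, a finite-horizon test confirms it and supplies the error constant. The criterion is also necessary for linear error if the constraints are convex, the input acts injectively with a Lipschitz inverse, and the state set is mapped into its interior (Theorem~\ref{thm:conv}).

Third, we consider linear systems whose constraint sets are convex neighborhoods of the origin. The criterion holds if no uncontrollable eigenvalue lies on the unit circle (Theorem~\ref{thm:lin}). This covers all controllable or stabilizable plants and their small nonlinear perturbations. For a fixed such linear plant with rational data, box constraints and a fixed polyhedral secret, we avoid the subset construction. Opacity is then verified, up to a tolerance $\varepsilon$ in $\delta$ and $\theta$, in time polynomial in $1/\varepsilon$ (Theorem~\ref{thm:poly}). Unless $\mathrm P=\mathrm{PSPACE}$, this does not extend to piecewise affine outputs (Proposition~\ref{prop:hard}).

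\subsection{Related Works}
The closest work is \cite{YZ19} and its journal version \cite{YZL21}. Their construction has been extended to networks \cite{LZ20}, pre-opacity \cite{HLYZ22} and stochastic systems \cite{LYDZ25}, each time under incremental stability. We borrow from \cite{YZL21,HLYZ22} the device of enlarging the secret set in the abstraction. Barrier certificates \cite{LZ21} need no stability assumption, but give only sufficient conditions. Opacity of linear systems at prescribed observation times is studied through reachable sets in \cite{RCM19}. A recent overview is \cite{Yin26}.

Our grid model uses a growth bound, as in \cite{ZPMT12}, where it over-approximates the plant. Over-approximation is not enough for opacity, because a spurious non-secret run can hide a real leak. The relation that we use is a version of the approximate language inclusion of \cite{GP07} that takes secrets into account. The link between paths of grid models and pseudo-orbits is classical \cite{Osi07}.

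For diffeomorphisms, Pilyugin and Tikhomirov \cite{PT10} proved that Lipschitz shadowing implies structural stability, using a criterion of Ma\~n\'e \cite{Man77}. Section~\ref{sec:reg} gives a counterpart of this theory for constrained control systems, and the proof of Theorem~\ref{thm:conv} adapts the linearization argument of \cite{PT10}. Pilyugin and Rieger \cite{PR08a,PR08b} gave contraction and hyperbolicity conditions that suffice for shadowing of set-valued maps. Deriving an error bound from a penalized minimization is a standard method in metric regularity \cite{Iof00}. The point here is to obtain a constant that does not depend on the length of the run.

\subsection{Organization}
Section~\ref{sec:pre} fixes the notation and the models. Section~\ref{sec:op} recalls approximate opacity and introduces the trace relation. Section~\ref{sec:sym} constructs the symbolic models. Section~\ref{sec:reg} develops the criterion for shadowing, and Section~\ref{sec:lin} treats linear systems. Section~\ref{sec:con} concludes. Three proofs are given in the Appendix.

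\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and $|\cdot|$ for the $1$-norm. The corresponding distances to a set are $\dist$ and $\dist_1$. For a finite sequence of vectors, $\|x\|=\max_t\|x_t\|$. A subset of $Z$ is \emph{$\eta$-dense} if every point of $Z$ is within $\eta$ of one of its points. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

For a closed set $Z$, let $\Nc_Z(z)$ be the limiting normal cone at $z\in Z$. It equals $\{0\}$ at interior points. It is the usual normal cone of convex analysis wherever $Z$ is locally convex. We use the following facts \cite[6.6, 6.41, 8.15, 10.6]{RW98}.
\begin{enumerate}[(N1)]
\item The graph of $\Nc_Z$ is closed, and the normal cone to a product is the product of the normal cones.
\item Let $F$ be $C^1$ and let $\varphi$ be finite and convex. If $z$ minimizes $\varphi\circ F$ on $Z$, then $-DF(z)^\top y\in\Nc_Z(z)$ for some subgradient $y$ of $\varphi$ at $F(z)$.
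\end{enumerate}

\subsection{System Model}
As in \cite{YZ19}, a \emph{system} is a tuple $S=(X,X_0,X_S,U,\to,Y,H)$ of states, initial states, secret states, inputs, transitions, outputs and output map. We always take $Y=\R^q$ with the infinity norm. A \emph{run} of length $T\ge0$ is a sequence of states $x_0,\dots,x_T$, joined by transitions, with $x_0\in X_0$. Two runs of equal length are \emph{$\varepsilon$-close} if their outputs differ by at most $\varepsilon$ at every time. The disjoint union $S\sqcup E$ describes a device that operates in one of the two modes $S$ and $E$.

\begin{definition}
A \emph{control system} $\Sigma=(\X,\U,f,h,s)$ consists of nonempty compact sets $\X\subset\R^n$ and $\U\subset\R^m$, and of maps $f:\X\times\U\to\R^n$, $h:\X\to\R^q$ and $s:\X\to\R$. The map $s$ is $1$-Lipschitz, and for some $\omega,\alpha\in\mathcal K_\infty$,
\[
\|f(x,u)-f(x',u')\|\le\omega(\|(x,u)-(x',u')\|),\qquad
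\|h(x)-h(x')\|\le\alpha(\|x-x'\|).
\]
For $\theta\in\R$, the system $S^\theta$ has $X=X_0=\X$, $U=\U$, $H=h$ and $X_S=\{s\le\theta\}$. It has a transition $x\xrightarrow{u}x'$ if and only if $x'=f(x,u)\in\X$.
\end{definition}

Runs are thus required to stay in the operating region $\X$. When $f(\X\times\U)\subseteq\X$, this is the model of \cite{YZ19}. Every nonempty closed proper subset $\mathbb S$ of $\X$ occurs as the secret set for $\theta=0$: take $s(x)=\frac12(\dist(x,\mathbb S)-\dist(x,\X\setminus\mathbb S))$. When $f$ or $h$ is Lipschitz, we take $\omega$ or $\alpha$ to be linear.

\section{Approximate Opacity and Trace Relations}\label{sec:op}

\subsection{Approximate Opacity}
A \emph{marked run} is a run $x_0,\dots,x_T$ together with an index $k\in\{0,\dots,T\}$. It is \emph{secret} if $x_k\in X_S$. It has type $I$ if $k=0$ and type $C$ if $k=T$. Every marked run has type $IF$. These types correspond to initial-state, current-state and infinite-step opacity, and $\star$ denotes any one of them.

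\begin{definition}[\cite{YZ19}]
A system $S$ is \emph{$(\delta,\star)$-opaque} if every secret marked run of type $\star$ is $\delta$-close to a non-secret marked run with the same length and mark. Its \emph{opacity level} $\Delta_\star(S)\in[0,\infty]$ is the infimum of all such $\delta\ge0$.
\end{definition}

For a finite system, the level is $\infty$ or a distance between two outputs. It can be computed with the state estimators of \cite[Section 4]{YZ19}, in time exponential in the number of states.

\subsection{Opacity Preserving Trace Relation}
The relations of \cite{YZ19} match transitions one at a time. We match whole runs, so the initial state of the matching run may depend on the future.

\begin{definition}
We write $S_a\sqsubseteq_\star^\varepsilon S_b$ if the following hold for marked runs of type $\star$, with lengths and marks preserved:
\begin{enumerate}
\item every secret marked run of $S_a$ is $\varepsilon$-close to a secret one of $S_b$;
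\item every non-secret marked run of $S_b$ is $\varepsilon$-close to a non-secret one of $S_a$.
\end{enumerate}
\end{definition}

The next statement uses the argument of \cite[Theorem 5.2]{YZ19}.

\begin{proposition}\label{prop:rel}
Suppose that $S_a\sqsubseteq_\star^\varepsilon S_b$. If $S_b$ is $(\delta,\star)$-opaque, then $S_a$ is $(\delta+2\varepsilon,\star)$-opaque. Moreover, $S_a\sqcup E\sqsubseteq_\star^\varepsilon S_b\sqcup E$ for every system $E$.
\end{proposition}

\begin{proof}
Given a secret marked run of $S_a$, apply condition (1), then the opacity of $S_b$, and then condition (2). The three distances add up to at most $\delta+2\varepsilon$. For the second claim, match each run of $E$ with itself.
\end{proof}

The following example shows why the stepwise relations have to be replaced.

\begin{example}\label{ex:unstable}
Let $\X=[-1,1]$, $\U=[-\frac12,\frac12]$, $f(x,u)=2x+u$, $h(x)=x$ and $s(x)=-x$. For $0<y\le\frac12$, the state $\frac12+y$ is secret in $S^0$, and the longest run from it has length $\lfloor\log_2(1/(2y))\rfloor$.

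An initial-state opacity preserving simulation relation from $S^0$ \cite[Definition 5.1]{YZ19} relates each of these states to some abstract state. It also matches transitions in both directions, so related states have longest runs of equal length. Infinitely many lengths occur. Hence there is no such relation to a finite system, for any precision. This plant is nevertheless covered by Theorems~\ref{thm:main} and~\ref{thm:lin}.
\end{example}

\section{Opacity of Control Systems with Shadowing}\label{sec:sym}

\begin{definition}
A \emph{$d$-pseudo-run} consists of states $x_0,\dots,x_T\in\X$ and inputs $u_0,\dots,u_{T-1}\in\U$ such that $\|x_{t+1}-f(x_t,u_t)\|\le d$ for all $t<T$. Let
\[
\sigma(d)=\sup_x\ \min_{x'}\|x-x'\|\in[0,\infty].
\]
Here $x$ ranges over the state sequences of $d$-pseudo-runs of all lengths, $x'$ ranges over the runs of $\Sigma$ of the same length, and $\min\varnothing=\infty$. We say that $\Sigma$ has \emph{shadowing} if $\sigma(d)\to0$ as $d\to0$.
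\end{definition}

Choose finite $\eta$-dense subsets $X_\eta\subseteq\X$ and $U_\eta\subseteq\U$, and put $\rho(\eta)=2\eta+\omega(\eta)$. The \emph{symbolic model} $S_\eta^\theta$ has state set $X_\eta$, and all its states are initial. Its input set is $U_\eta$, its output map is $h$, and its secret set is $X_\eta\cap\{s\le\theta\}$. Its transitions are given by
\[
x\xrightarrow{u}x'\quad\Longleftrightarrow\quad\|x'-f(x,u)\|\le\rho(\eta).
\]
Every run of $S_\eta^\theta$ is a $\rho(\eta)$-pseudo-run. Conversely, round the states and inputs of an $\eta$-pseudo-run to points of $X_\eta$ and $U_\eta$ within distance $\eta$. Each one-step error becomes at most $\eta+\eta+\omega(\eta)$, so the result is a run of $S_\eta^\theta$.

The first main result compares the levels of the plant and of its model. We abbreviate $\Delta_\star(S^\theta)$ to $\Delta_\star(\theta)$.

\begin{theorem}\label{thm:main}
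Let $\Sigma$ be a control system, and let $\max\{\eta,\sigma(\rho(\eta))\}\le r<\infty$. For every $\theta$ and every type $\star$,
\begin{equation}\label{eq:rel}
S_\eta^{\theta-r}\ \sqsubseteq_\star^{\alpha(r)}\ S^\theta\ \sqsubseteq_\star^{\alpha(r)}\ S_\eta^{\theta+r}.
\end{equation}
The numbers $\underline\Delta=\Delta_\star(S_\eta^{\theta-r})-2\alpha(r)$ and $\overline\Delta=\Delta_\star(S_\eta^{\theta+r})+2\alpha(r)$ satisfy
\begin{equation}\label{eq:bounds}
\Delta_\star(\theta-2r)-4\alpha(r)\le\underline\Delta\le\Delta_\star(\theta)\le\overline\Delta\le\Delta_\star(\theta+2r)+4\alpha(r).
\end{equation}
With $r=\max\{\eta,\sigma(\rho(\eta))\}$, the following hold as $\eta\to0$.
\begin{enumerate}[(i)]
\item If $\Sigma$ has shadowing, then $\underline\Delta$ and $\overline\Delta$ converge to $\Delta_\star(\theta)$ for all but countably many $\theta$.
\item If $\sigma(d)=O(d)$ and $f,h$ are Lipschitz, then $\overline\Delta-\underline\Delta=O(\eta)$ for almost every $\theta$ with $\Delta_\star(\theta)<\infty$.
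\end{enumerate}
All these statements remain true if each system is replaced by its disjoint union with one fixed system $E$.
\end{theorem}

\begin{proof}
By rounding, every run of the plant has a run of the model within state distance $r$. By the definition of $\sigma$, the same holds with plant and model exchanged. Such runs are $\alpha(r)$-close, and their values of $s$ differ by at most $r$ at every time.

A marked run of the plant with $s(x_k)\le\theta$ is therefore matched by one of the model with $s\le\theta+r$ at the mark. A marked run of the model with $s(x_k)>\theta+r$ is matched by one of the plant with $s>\theta$ at the mark. This proves the second relation in \eqref{eq:rel}. The first follows by exchanging the two roles and replacing $\theta$ by $\theta-r$.

Proposition~\ref{prop:rel} and \eqref{eq:rel} give the two inner inequalities in \eqref{eq:bounds}. The outer ones follow from \eqref{eq:rel} at $\theta-2r$ and at $\theta+2r$.

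The function $\theta\mapsto\Delta_\star(\theta)$ is nondecreasing, since a larger $\theta$ gives more secret runs and fewer non-secret ones. As a map into $[0,\infty]$, it is therefore continuous outside a countable set. It is also differentiable almost everywhere on the interval where it is finite. In case (i) we have $r\to0$, and in case (ii) both $r$ and $\alpha(r)$ are $O(\eta)$. Both claims now follow from \eqref{eq:bounds}.

By Proposition~\ref{prop:rel}, the relations \eqref{eq:rel} survive the addition of $E$. The rest of the argument is unchanged.
\end{proof}

The next result shows that the error in Theorem~\ref{thm:main} is indeed governed by $\sigma$.

\begin{theorem}\label{thm:nec}
Let $h$ be the identity and let $s\equiv1$, so that $S^0$ and $S_\eta^0$ have no secret states. Suppose that $\sigma(\eta)>\varepsilon+\eta$, where $\varepsilon>0$. Then for each type $\star$ there is a finite system $E$ such that $S_\eta^0\sqcup E$ is $(0,\star)$-opaque and $S^0\sqcup E$ is not $(\varepsilon,\star)$-opaque. If $\Sigma$ lacks shadowing, this happens for one fixed $\varepsilon>0$ and all small $\eta$.
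\end{theorem}

\begin{proof}
Some $\eta$-pseudo-run is farther than $\varepsilon+\eta$ from every run of the plant. Its rounding $\hat x_0,\dots,\hat x_T$ is a run of the model that is farther than $\varepsilon$ from every run of the plant.

Let $E$ be the path $e_0\to\dots\to e_T$ with initial state $e_0$ and outputs $\hat x_t$. Its only secret state is $e_0$ if $\star=I$, and $e_T$ otherwise. Each run of $E$ has the same outputs as a prefix of $\hat x$, so $S_\eta^0\sqcup E$ is $(0,\star)$-opaque. In $S^0\sqcup E$, the only run that is $\varepsilon$-close to $e_0,\dots,e_T$ is that run itself. Finally, $\sigma$ is nondecreasing, so lack of shadowing means that $\inf_{d>0}\sigma(d)>0$.
\end{proof}

We now compare with the setting of \cite{YZ19}. In a $\delta$-ISS system, $\X$ is invariant, and two runs with equal inputs satisfy
\begin{equation}\label{eq:iss}
\|x_t-x_t'\|\le\beta(\|x_0-x_0'\|,t),\qquad t\ge1.
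\end{equation}
Here $\beta$ is of class $\mathcal{KL}$: it is continuous, increases from zero in its first argument, and decreases to zero in its second.

\begin{proposition}\label{prop:iss}
Every $\delta$-ISS control system has shadowing. Suppose in addition that the secret points of $X_\eta$ are $\eta$-dense in $\{s\le\theta\}$, and that its non-secret points are $\eta$-dense in $\{s>\theta\}$. Then for every $\varepsilon>0$ and all small $\eta$,
\[
S_\eta^\theta\sqsubseteq_I^\varepsilon S^\theta\sqsubseteq_I^\varepsilon S_\eta^\theta.
\]
\end{proposition}

\begin{proof}
Deferred to the Appendix.
\end{proof}

For the other two types, the shift of $\theta$ cannot be omitted even under $\delta$-ISS.

\begin{example}
Let $\X=[-1,1]$, $\U=[0,1]$, $f(x,u)=u$, $h(x)=x$ and $s(x)=-x$. After one step every run of $S^0$ is in a secret state, so $\Delta_C(0)=\Delta_{IF}(0)=\infty$. On the grid $\eta\Z$ with $\eta\le1$, every state has a transition to the non-secret state $-\eta$. Both levels of the model are thus at most $2$. The same is true of the model in the preprint \cite{YZ19}. Its current-state and infinite-step statements therefore need an enlarged secret set, as used in later work.
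\end{example}

\section{Verification of Shadowing}\label{sec:reg}

To apply Theorem~\ref{thm:main}, one needs a bound on $\sigma$. In this section, $f$ is $C^1$ on a neighborhood of $\X\times\U$. In particular, it is Lipschitz on $\X\times\U$.

\subsection{Bounded Extremals}
We now allow runs and pseudo-runs to be indexed by any interval $I\subseteq\Z$, finite or infinite. Call $t$ a \emph{step} if $t,t+1\in I$. At a step, put $A_t=\partial_xf(x_t,u_t)$ and $B_t=\partial_uf(x_t,u_t)$. A \emph{costate} is a sequence $(p_t)_{t\in\Z}$ in $\R^n$ that vanishes outside the steps. Its \emph{residual} at $t\in I$ is
\[
R_t=\dist_1\bigl(A_t^\top p_t-p_{t-1},\Nc_\X(x_t)\bigr)+\dist_1\bigl(B_t^\top p_t,\Nc_\U(u_t)\bigr).
\]
If $t$ is the last element of $I$, this is read as $\dist_1(-p_{t-1},\Nc_\X(x_t))$. We put $R_t=0$ outside $I$. The equations $R_t=0$ are the first-order conditions of the discrete-time maximum principle with zero cost.

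\begin{definition}
A \emph{bounded extremal} is a run together with a costate such that $R_t=0$ for all $t$ and $0<\sup_t|p_t|<\infty$. The system $\Sigma$ is \emph{regular} if it has no bounded extremal.

For an integer $N\ge1$, an \emph{$N$-witness} is a $1/N$-pseudo-run on an interval $I\subseteq[-N-1,N+1]$, together with a costate such that
\[
|p_0|=1,\qquad\text{and}\qquad |p_t|\le2,\quad R_t\le1/N\quad\text{for }|t|\le N.
\]
\end{definition}

Any pseudo-run with a costate can be restricted to $[-N-1,N+1]$, by setting the costate to zero outside the remaining steps. This does not change $p_t$ or $R_t$ for $|t|\le N$.

The following lemma turns the absence of witnesses into an estimate that holds for all lengths.

\begin{lemma}\label{lem:l1}
If there is no $N$-witness, then every costate along a finite $1/N$-pseudo-run satisfies $\sum_t|p_t|\le8N^2\sum_tR_t$.
\end{lemma}

\begin{proof}
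We may assume that $p\ne0$. Fix $t$, and choose $\tau$ to maximize $2^{-|\tau-t|/N}|p_\tau|$. Then $p_\tau\ne0$, and $|p_i|\le2|p_\tau|$ whenever $|i-\tau|\le N$.

Shift $\tau$ to $0$, divide the costate by $|p_\tau|$, and restrict. The result is not an $N$-witness, so $R_i>|p_\tau|/N$ for some $i$ with $|i-\tau|\le N$. For this $i$,
\[
|p_t|\le2^{-|\tau-t|/N}|p_\tau|\le2N\,2^{-|i-t|/N}R_i\le2N\sum_j2^{-|j-t|/N}R_j.
\]
Sum over $t$ and use $\sum_{j\in\Z}2^{-|j|/N}\le1+2N/\ln2\le4N$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:reg}
Let $\Sigma$ be a control system with $C^1$ dynamics.
\begin{enumerate}[(i)]
\item $\Sigma$ is regular if and only if, for some $N$, there is no $N$-witness.
\item If there is no $N$-witness, then $\sigma(d)\le9N^2d$ for all $d\le1/N$.
\item Regularity persists under perturbations of $f$ whose values and first derivatives are sufficiently small on $\X\times\U$.
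\end{enumerate}
In particular, if there is no $N$-witness, then \eqref{eq:rel} and \eqref{eq:bounds} hold with $r=9N^2\rho(\eta)=O(\eta)$ whenever $\rho(\eta)\le1/N$.
\end{theorem}

\begin{proof}
(i) A bounded extremal can be shifted and scaled so that $|p_0|=1$ and $\sup_t|p_t|\le2$. Its restrictions are then $N$-witnesses for all $N$.

Conversely, suppose that there is an $N$-witness for every $N$. By a diagonal argument, pass to a subsequence with the following property. For each fixed $t$, membership of $t$ in the interval is eventually constant, and $x_t$, $u_t$ and $p_t$ converge wherever they are defined. The limit is a run with a costate such that $|p_0|=1$ and $\sup_t|p_t|\le2$. By (N1), its residuals vanish. It is therefore a bounded extremal.

(ii) Let $z^0$ be a $d$-pseudo-run of length $T$, viewed as a point of the compact set $Z=\X^{T+1}\times\U^T$. For $z=(x,u)\in Z$, put
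\begin{equation}\label{eq:G}
G(z)=\bigl(x_{t+1}-f(x_t,u_t)\bigr)_{0\le t<T}.
\end{equation}
Let $z$ minimize
\[
\|G(z)\|+\frac{\|z-z^0\|}{9N^2}
\]
over $Z$. Comparison with $z^0$ gives $\|G(z)\|\le d\le1/N$ and $\|z-z^0\|\le9N^2d$. It remains to show that $G(z)=0$.

Suppose that $G(z)\ne0$. Subgradients of the infinity norm have $1$-norm at most one, with equality at nonzero points. By (N2), there are $p$ and $w$ such that
\[
\sum_t|p_t|=1,\qquad|w|\le\frac1{9N^2},\qquad-DG(z)^\top p-w\in\Nc_Z(z).
\]
The component of $-DG(z)^\top p$ at $x_t$ is $A_t^\top p_t-p_{t-1}$, and its component at $u_t$ is $B_t^\top p_t$. By (N1), the residuals along $z$ satisfy $\sum_tR_t\le|w|$. Lemma~\ref{lem:l1} now gives $1\le8/9$, a contradiction.

(iii) Suppose that $f$ has no $N$-witness. If $\tilde f$ is sufficiently $C^1$-close to $f$, then the restriction of any $2N$-witness for $\tilde f$ is an $N$-witness for $f$. Hence $\tilde f$ has no $2N$-witness, and (i) applies.
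\end{proof}

\begin{remark}
Let $f$ be polynomial and let $\X,\U$ be finite unions of boxes, all with rational data. The existence of an $N$-witness is then a first-order sentence over the reals, and is decidable by Tarski's theorem. Trying $N=1,2,\dots$ terminates exactly for the regular systems, and returns a valid error constant. No Lyapunov function or other certificate has to be supplied.
\end{remark}

Regular systems may have several attractors, as the next example shows.

\begin{example}
Let $\X$ and $\U=[u_-,u_+]$ be nondegenerate intervals. Assume that $\partial_xf>0$, $\partial_uf>0$ and $f(\X\times\U)\subset\inte\X$. We claim that $\Sigma$ is regular if $\partial_xf\ne1$ at all fixed points of the two maps $f(\cdot,u_\pm)$.

Along a bounded extremal, every state except possibly the first is interior. Thus $p_{t-1}=A_tp_t$ at consecutive steps, and $p$ has a constant nonzero sign on the steps. There is no last state, since its residual would force the preceding costate to vanish. The condition on $B_tp_t$ makes the input constant, equal to $u_+$ or to $u_-$.

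The run therefore converges monotonically to a fixed point $x^*$. Boundedness of $p$ forces $\partial_xf\ge1$ there, and hence $\partial_xf>1$. The only orbit of an injective map that converges to a repelling fixed point is the constant one. Thus $x_t\equiv x^*$ is interior, and $p_{t-1}=A_tp_t$ for all $t\in I$, with constant $A_t>1$. It follows that $I$ has no first element and that $p$ is unbounded, a contradiction.

For instance, take $f(x,u)=\tanh(2x)+u$, $\X=[-2,2]$ and $\U=[-b,b]$. This system is regular for all $b\in(0,1)$ with at most one exception. It has three equilibria for $u=0$, so it is not $\delta$-ISS.
\end{example}

\subsection{Necessity of the Criterion}
Under the following assumptions, regularity characterizes shadowing with linear error.

\begin{theorem}\label{thm:conv}
Let $f$ be $C^1$, and let each of $\X$ and $\U$ be a finite union of pairwise disjoint compact convex sets. Assume that, for some $c>0$,
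\[
\|u-v\|\le c\,\|f(x,u)-f(x,v)\|\qquad(x\in\X,\ u,v\in\U).
\]
If $\sigma(d)=O(d)$, then no bounded extremal has $x_{t+1}\in\inte\X$ at all its steps. In particular, if $f(\X\times\U)\subset\inte\X$, then $\sigma(d)=O(d)$ if and only if $\Sigma$ is regular.
\end{theorem}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\section{Opacity of Linear Control Systems}\label{sec:lin}

In this section $f(x,u)=Ax+Bu$, and the compact sets $\X,\U$ are convex and contain the origin in their interiors. We consider the condition
\begin{equation}\label{eq:H}
\rank\,[\,A-\lambda I_n\ \ B\,]=n\quad\text{for every complex $\lambda$ of modulus one}.
\end{equation}
It holds for all controllable pairs and all stabilizable pairs.

\subsection{Symbolic Models for Linear Systems}

\begin{theorem}\label{thm:lin}
Let $\Sigma$ be linear, with $\X$ and $\U$ as above. If \eqref{eq:H} holds, then $\Sigma$ is regular, and there is $L$ such that $\sigma(d)\le Ld$ for all $d\ge0$. If $B$ has full column rank, then \eqref{eq:H} is also necessary for $\sigma(d)=O(d)$.
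\end{theorem}

\begin{proof}
Consider a run with a bounded costate and zero residuals. For $t\in\Z$, put
\[
a_t=A^\top p_t-p_{t-1},\qquad b_t=B^\top p_t,\qquad g_t=p_{t-1}^\top x_t,
\]
where undefined states and inputs are set to zero. Choose $c>0$ so that $\X$ and $\U$ contain the balls of radius $c$ about the origin. The vectors $a_t$ and $b_t$ are normal to $\X$ at $x_t$ and to $\U$ at $u_t$. Hence
\begin{equation}\label{eq:tel}
g_{t+1}-g_t=a_t^\top x_t+b_t^\top u_t\ge c(|a_t|+|b_t|).
\end{equation}
Since $g$ is bounded, $a_t$ and $b_t$ tend to zero as $t\to\pm\infty$.

By \eqref{eq:H} and pole placement, there is $F$ such that $A+BF$ has no eigenvalue of modulus one. We have
\[
(A+BF)^\top p_t-p_{t-1}=a_t+F^\top b_t.
\]
Splitting into stable and unstable subspaces shows that this equation has exactly one bounded solution. That solution is the convolution of the right-hand side with an exponentially decaying kernel. Hence $p_t\to0$, and so $g_t\to0$, as $t\to\pm\infty$. Since $g$ is nondecreasing, it vanishes. By \eqref{eq:tel} we get $a=b=0$, and uniqueness gives $p=0$. Thus $\Sigma$ is regular.

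Theorem~\ref{thm:reg} now bounds $\sigma(d)/d$ for small $d$. For the remaining $d$, the zero run shows that $\sigma(d)$ is at most the diameter of $\X$.

If \eqref{eq:H} fails at $\lambda$, choose a complex vector $w$ with $A^\top w=\lambda w$, $B^\top w=0$ and $\operatorname{Re}w\ne0$. The zero run on $\Z$ with $p_t=\operatorname{Re}(\lambda^{-t}w)$ is a bounded extremal in the interior of $\X$. Theorem~\ref{thm:conv} gives the last claim.
\end{proof}

\begin{remark}
Let $f$ be any $C^1$ map with $f(0,0)=0$ whose linearization satisfies \eqref{eq:H}. As $\mu\to0$, the maps $f(\mu x,\mu u)/\mu$ converge to this linearization in $C^1$ on $\X\times\U$. By Theorem~\ref{thm:reg}(iii), the nonlinear system is regular on $\mu\X\times\mu\U$ for all small $\mu>0$.
\end{remark}

\subsection{Verification in Polynomial Time}
We now let $h(x)=Cx$ and
\begin{equation}\label{eq:s}
s=\max_{1\le j\le J}s_j,\qquad s_j=\min_{1\le l\le J'}s_{jl},
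\end{equation}
where the $s_{jl}$ are $1$-Lipschitz affine functions with rational coefficients. By distributivity of $\min$ over $\max$, every finite union of rational polytopes has the form $\{s\le0\}$.

The third main result replaces the set of states tracked by an estimator with $J$ costates.

\begin{theorem}\label{thm:poly}
Fix rational matrices $A,B$ satisfying \eqref{eq:H}, and rational boxes $\X,\U$ with the origin in their interiors. Fix also a function $s$ as in \eqref{eq:s}, an output dimension $q$ and a type $\star$. There is an algorithm that takes a rational matrix $C$ with $\|C\|\le1$, and rationals $\theta,\delta,\varepsilon$ with $0<\varepsilon\le\min\{1,\delta\}$, and returns a true statement among the following:
\begin{enumerate}[(a)]
\item $S^\theta$ is $(\delta,\star)$-opaque;
\item $S^{\theta+\varepsilon}$ is not $(\delta-\varepsilon,\star)$-opaque.
\end{enumerate}
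Its running time is polynomial in $1/\varepsilon$ and the input length. The polynomial depends on the fixed data.
\end{theorem}

\begin{proof}
Let $D$ be the diameter of $\X$, and let $L$ be an integer as in Theorem~\ref{thm:lin}. If $\theta<\min_\X s$, then (a) holds. If $\theta\ge\max_\X s$, then (b) holds. Replacing $\delta$ by $\min\{\delta,D+1\}$ changes neither statement. We may thus assume that $\theta$ and $\delta$ are bounded. All constants hidden in $O(\cdot)$ below depend only on the fixed data.

For any finite sequence $x$ in $\X$ with a mark $k$, define
\begin{align*}
v_j(x,k)&=\min_{x'}\ \max\bigl\{\|C(x'-x)\|-\delta,\ \theta-s_j(x_k')\bigr\},\\
g(x,k)&=\min\bigl\{\theta-s(x_k),\ v_1(x,k),\dots,v_J(x,k)\bigr\}.
\end{align*}
Here $x'$ ranges over the runs of the same length as $x$. The maximum in the first line is $1$-Lipschitz in $x'$, and $g$ is $1$-Lipschitz in $x$. Let $M$ be the supremum of $g$ over all marked runs of type $\star$.

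If $M<0$, then every secret marked run of $S^\theta$ has $v_j<0$ for some $j$. A minimizer $x'$ is $\delta$-close to it and satisfies $s(x_k')>\theta$, so (a) holds.

If $M>-\varepsilon$, choose a marked run with $g>-\varepsilon$. It is secret in $S^{\theta+\varepsilon}$. Every run that is $(\delta-\varepsilon)$-close to it satisfies $s_j(x_k')<\theta+\varepsilon$ for all $j$, so (b) holds.

It therefore suffices to compute $M$ to within $\varepsilon/3$ and to compare the result with $-\varepsilon/2$. We show how to compute $M$ to within $O(1/K)$, for any integer $K\ge1$, in time polynomial in $K$ and the input length.

\emph{Step 1: a finite horizon.}
Let $(x,k)$ be a marked run with inputs $u$, and let $\bar x$ be its restriction to the window $|t-k|\le K$. Since all states are initial, $\bar x$ is a marked run of the same type, up to a shift of time. Let $(x',u')$ attain $v_j(\bar x,k)$, and put $\phi_t=1-|t-k|/K$.

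On the states and steps of the window, replace $x_t$ and $u_t$ by
\[
x_t+\phi_t(x_t'-x_t)\qquad\text{and}\qquad u_t+\phi_t(u_t'-u_t).
\]
Leave the rest unchanged. By convexity, the constraints still hold. At a step inside the window, the error is $(\phi_{t+1}-\phi_t)(x_{t+1}'-x_{t+1})$. At all other steps it is zero, because $\phi_{k\pm K}=0$.

We have obtained a $D/K$-pseudo-run that passes through $x_k'$ at time $k$. Its outputs are within $\|C(x'-\bar x)\|$ of those of $x$. Some run lies within $LD/K$ of this pseudo-run, so
\[
v_j(x,k)\le v_j(\bar x,k)+LD/K.
\]
Restricting the supremum $M$ to runs of length at most $2K$ therefore lowers it by at most $LD/K$.

\emph{Step 2: a grid.}
Take $\eta=1/K$, $X_\eta=\X\cap\eta\Z^n$ and $U_\eta=\U\cap\eta\Z^m$. Every run of the plant is within $O(1/K)$ of a run of the model, and conversely. Since $g$ is $1$-Lipschitz, we may let $x$ range over the runs of the model of length at most $2K$. This adds an error of $O(1/K)$.

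\emph{Step 3: duality.}
Fix such an $x$, of length $T$, together with $k$ and $j$. For each $t$, let $\varphi_{t,i}$ enumerate the following affine functions of $\xi$: the $2q$ coordinates of $\pm C(\xi-x_t)$, each minus $\delta$, and, if $t=k$, the $J'$ functions $\theta-s_{jl}(\xi)$. With $Z$ and $G$ as in \eqref{eq:G}, we have
\[
v_j(x,k)=\min_{z'=(x',u')\in Z}\Bigl[\max_{t,i}\varphi_{t,i}(x_t')+L\|G(z')\|\Bigr].
\]
Indeed, the penalty vanishes on runs, and the states of any $z'$ are within $L\|G(z')\|$ of a run.

Write the first term as a maximum over probability vectors $\pi=(\pi_{t,i})$. Write the second as a maximum over sequences $p$ with $\sum_t|p_t|\le L$ and $p_{-1}=p_T=0$. The resulting function is affine in $z'$ and linear in $(\pi,p)$, and both variables range over compact convex sets. The minimax theorem gives
\begin{equation}\label{eq:dual}
v_j(x,k)=\max_{\pi,p}\ \sum_{t=0}^T\psi_t,
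\end{equation}
where
\[
\psi_t=\min_{\xi\in\X,\ \nu\in\U}\Bigl[\sum_i\pi_{t,i}\varphi_{t,i}(\xi)+p_{t-1}^\top\xi-p_t^\top(A\xi+B\nu)\Bigr].
\]
Each $\psi_t$ is the minimum of an affine function over a box, so it can be evaluated coordinatewise. As a function of $(\pi_t,p_{t-1},p_t)$, it vanishes at zero and has Lipschitz constant $O(1)$. All partial sums in \eqref{eq:dual} are therefore $O(1)$.

Now restrict the entries of $\pi$ and $p$ to multiples of $K^{-2}$. Any feasible pair can be rounded to such a feasible pair, with no entry changing by more than $K^{-2}$. To do so, round $p$ toward zero, and round the entries of $\pi$ up or down so that their sum remains one. Round each $\psi_t$ down to a multiple of $K^{-2}$ as well. Since $T\le2K$, the value of \eqref{eq:dual} changes by $O(1/K)$.

\emph{Step 4: dynamic programming.}
The dual variables for different $j$ are independent. Their maxima can thus be moved outside the minimum over $j$. It remains to maximize
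\[
\min\Bigl\{\theta-s(x_k),\ \sum_t\psi_t^1,\ \dots,\ \sum_t\psi_t^J\Bigr\}
\]
jointly over the marked model run $(x,k)$ and the $J$ rounded pairs $(\pi^j,p^j)$.

Enumerate $T$, $k$ and $x_k$. For each choice, build a layered graph. A node in layer $t$ records $x_t$. For each $j$, it also records $p_t^j$ and the sums up to time $t$ of $\pi^j$, of $|p^j|$ and of the rounded $\psi^j$. An edge chooses a successor $x_{t+1}$ in the model, together with the values $\pi_{t+1}^j$ and $p_{t+1}^j$. These data determine the next node.

Every node and every edge is described by $O(1)$ bounded multiples of $K^{-2}$, so the graph has $K^{O(1)}$ nodes and edges. Compute the nodes reachable from layer $0$, keeping only the chosen state in layer $k$. In layer $T$, retain the nodes with $p_T^j=0$, $\sum\pi^j=1$ and $\sum_t|p_t^j|\le L$ for all $j$. The required maximum can be read from these nodes.
\end{proof}

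Theorem~\ref{thm:poly} depends on the linearity of the output, even for stable dynamics.

\begin{proposition}\label{prop:hard}
Let $\X=[-1,1]^3$, $\U=[-1,1]^2$, $q=2$, and
\[
f((a,b,c),(u_1,u_2))=(b,u_1,u_2),\qquad s(a,b,c)=b.
\]
This plant is $\delta$-ISS and satisfies the assumptions of Theorem~\ref{thm:poly}. Replace $Cx$ by a $1$-Lipschitz output map, given as an expression in $\min$, $\max$ and rational affine functions. Then, for each type $\star$, returning a true statement among \textup{(a)} and \textup{(b)} is PSPACE-hard, even when $1/\varepsilon$ is given in unary.
\end{proposition}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\section{Conclusion}\label{sec:con}
On compact sets, shadowing can replace incremental stability in the abstraction-based verification of approximate opacity. For smooth dynamics, shadowing with linear error follows from the absence of bounded extremals, which a finite-horizon test can confirm. For the fixed linear plants of Theorem~\ref{thm:poly}, duality also removes the exponential dependence on the inverse tolerance.

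Some questions remain. Our bounds need not converge at thresholds where the opacity level jumps. The degree of the polynomial in Theorem~\ref{thm:poly} grows with the dimensions and with the number of affine pieces of the secret. Finally, the matching runs depend on the future, so controller synthesis would require a causal version of the trace relation.

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:iss}]
Fix $r>0$. Choose $a\in(0,r/2]$ with $\beta(a,1)\le r/2$, and then an integer $K\ge1$ with $\beta(a,K)\le a/2$. Choose $d>0$ so small that the first $K$ iterates of $e\mapsto\omega(e)+d$, starting from zero, are at most $a/2$. Over any $K$ steps, a $d$-pseudo-run then stays within $a/2$ of the run that starts from its current state and uses the same inputs.

Let $x$ be a $d$-pseudo-run, and let $x'$ be the run with the same initial state and inputs. Suppose that $\|x_{jK}-x_{jK}'\|\le a$, which is true for $j=0$. By \eqref{eq:iss},
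\[
\|x_{jK+i}-x_{jK+i}'\|\le a/2+\beta(a,i),\qquad1\le i\le K.
\]
The right-hand side is at most $r$, and for $i=K$ it is at most $a$. By induction, $\|x-x'\|\le r$. This proves shadowing.

Now take $r=\alpha^{-1}(\varepsilon)$, and let $\eta\le r$ satisfy $\rho(\eta)\le d$. Every run of the model is $\varepsilon$-close to a run of the plant with the same initial state. By the density assumption, every run of the plant can be rounded without changing whether its initial state is secret. Both relations follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Suppose that $\sigma(d)\le Ld$ for small $d$. Let $(x,u,p)$ be a bounded extremal on $I$ with $x_{t+1}\in\inte\X$ at all steps. Fix $a<b$ in $I$. For $a\le t<b$, choose $w_t$ with $\|w_t\|\le1$ and $p_t^\top w_t=|p_t|$, and define
\[
e_a=0,\qquad e_{t+1}=A_te_t+w_t.
\]
For small $\mu>0$, the points $y_t=x_t+\mu e_t$, $a\le t\le b$, lie in $\X$. They satisfy $y_{t+1}-f(y_t,u_t)=\mu w_t+o(\mu)$, so they form a $2\mu$-pseudo-run. Hence there is a run $(x^\mu,u^\mu)$ on $[a,b]$ with $\|x^\mu-y\|\le2L\mu$.

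We have $x_t^\mu-x_t=O(\mu)$. The injectivity assumption gives
\[
\|u_t^\mu-u_t\|\le c\bigl(\|f(x_t,u_t^\mu)-f(x_t^\mu,u_t^\mu)\|+\|x_{t+1}^\mu-x_{t+1}\|\bigr)=O(\mu).
\]
Along some sequence $\mu\to0$, we therefore have $(x_t^\mu-y_t)/\mu\to\xi_t$ and $(u_t^\mu-u_t)/\mu\to\nu_t$. Linearizing the dynamics yields
\[
\|\xi_t\|\le2L,\qquad\xi_{t+1}=A_t\xi_t+B_t\nu_t-w_t.
\]

For small $\mu$, the inputs $u_t^\mu$ and $u_t$ lie in the same convex piece of $\U$. Hence $p_t^\top B_t\nu_t\le0$. Since $y_a=x_a$, the same reasoning gives $(A_a^\top p_a-p_{a-1})^\top\xi_a\le0$. For $a<t<b$ the state $x_t$ is interior, so $A_t^\top p_t=p_{t-1}$. In all cases,
\[
p_t^\top\xi_{t+1}\le p_{t-1}^\top\xi_t-|p_t|,\qquad a\le t<b.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=a}^{b-1}|p_t|\le2L\bigl(|p_{a-1}|+|p_{b-1}|\bigr).
\end{equation}
Since $p$ is bounded and $a,b$ are arbitrary, $p$ is summable.

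If $I$ has a first element, take it as $a$, so that $p_{a-1}=0$. Otherwise let $a\to-\infty$. If $I$ has a last element, take it as $b$. The state $x_b$ is interior, so $R_b=0$ gives $p_{b-1}=0$. Otherwise let $b\to\infty$. In every case the right-hand side of \eqref{eq:sum} tends to zero. Hence $p=0$, a contradiction.

If $f(\X\times\U)\subset\inte\X$, then every run satisfies the interiority condition. The last claim of the theorem now follows from Theorem~\ref{thm:reg}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The set $\X$ is invariant and $A^2=0$, which gives $\delta$-ISS and \eqref{eq:H}.

Universality is PSPACE-complete for nondeterministic finite automata over $\{0,1\}$ in which every state is both initial and final \cite{KRS09}. Given such an automaton, form a directed graph whose vertices are its transitions, labeled by their letters. Its edges join consecutive transitions. A nonempty word is accepted if and only if it labels a path of this graph. Add two \emph{auxiliary} vertices, labeled $0$ and $1$, with all four edges among them and no other edges.

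Place the auxiliary vertices at $-1$ and $-\frac12$, and the original vertices in $[\frac12,1]$. Do this so that all vertices are rational and at least $4\kappa$ apart, where $1/\kappa$ is an integer of polynomial magnitude. Let $\mathcal E\subset[-1,1]^2$ be the set of edges, and let $V_1$ be the set of vertices labeled $1$. Define
\begin{align*}
h_1(a,b,c)&=\min\bigl\{\kappa,\ \max\{c,\ \dist((a,b),\mathcal E)\}\bigr\},\\
h_2(a,b,c)&=\min\bigl\{\kappa,\ \max\{0,\ 2\kappa-\dist(b,V_1)\}\bigr\}.
\end{align*}
These functions are $1$-Lipschitz, take values in $[0,\kappa]$, and have expressions of polynomial size. If $b$ is within $\kappa$ of a vertex, then $h_2$ equals $\kappa$ times the label of that vertex. Set $\theta=0$, $\delta=3\kappa/4$ and $\varepsilon=\kappa/4$.

Suppose that the automaton is universal, and let $x_0,\dots,x_T$ be any run. Choose bits $w_t$ with $|\kappa w_t-h_2(x_t)|\le\kappa/2$. There is a path $v_{-1},v_0,\dots,v_T$ of original vertices labeled $0w_0\cdots w_T$. The states $x_t'=(v_{t-1},v_t,h_1(x_t))$ form a run that is $\kappa/2$-close to $x$. All of them are non-secret in $S^\varepsilon$. Hence (b) is false.

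Suppose instead that some word $w_0\cdots w_T$ is not accepted. Follow the auxiliary vertices with $c=0$. This gives a run of secret states with outputs $(0,\kappa w_t)$.

Any run that is $\delta$-close to it has $h_1<\kappa$ throughout. Each of its states therefore has $(a,b)$ within $\kappa$ of a unique edge. These edges are consecutive, because $a_{t+1}=b_t$. The values of $h_2$ show that their heads are labeled $w_0,\dots,w_T$. The resulting path cannot consist of original vertices, so it consists of auxiliary ones. All states of the close run are thus secret, and (a) is false.

Any correct answer therefore decides universality.
\end{proof}

\end{document}
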